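\documentclass[12pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\YY}{\boldsymbol{Y}}
\newcommand{\oH}{\overline{H}}
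\newcommand{\uH}{\underline{H}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\Error}{\mathrm{Error}}
\newcommand{\qed}{\hfill$\blacksquare$}

\title{Ensembles of Sparse Parity-Check Matrices of Nearly Linear Size
for General Channels and Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a finite field, an entropy rate $h\in(0,1)$, and a gap $\e>0$. For all
large $n$ and $1/n\le\delta\le1/2$, we show that there is a list of
$n(\delta^{-1}\log n)^{O(1)}$ matrices, each with at most $(h+\e)n$ rows and
$O(\log n)$ nonzero entries per row and column, that serves every source
with side information. Averaged over the list, the error probability of
syndrome decoding is at most $\delta$ plus the probability that the
conditional self-information exceeds $hn$. The exponent $O(1)$ depends on
the field and on $\e$. In particular, $n\,\mathrm{polylog}\,n$ sparse linear
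codes of rate at least $1-h-\e$ include a reliable code for every additive
noise, with arbitrary memory, whose spectral sup-entropy rate is below $h$.
At least $\Omega(n/\delta)$ matrices are necessary. The hash property
requires exponentially many, and the condensers previously used for this
purpose give about $n^{2+2h/\e}$. Without the weight bound, a list of size
$n^{1+o(1)}$ with vanishing error can be computed in polynomial time. The
lists can replace one of the two ensembles in each of Muramatsu's channel
and lossy source codes. Efficient decoding is not claimed.
\end{abstract}

\section{Introduction}

This paper asks how many parity-check matrices an ensemble must contain in
order to serve every general channel. Muramatsu~\cite{M} constructed channel
codes and lossy source codes for general channels and sources from a
constrained random number generator and two ensembles of functions. The
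ensembles are chosen before the channel is known, and the coding theorem
finds good members for each channel. A special case
\cite[Corollary 2]{M} is that one ensemble of linear codes works for all
additive noises below a given spectral sup-entropy rate, whatever their
memory. The proofs rest on the hash property~\cite{MM10}\cite{M}, which is
satisfied by random matrices with $O(\log n)$ nonzero entries per column.
However, the hash property forces an ensemble to have exponentially many
members.

Our first contribution is to show that $n\,\mathrm{polylog}\,n$ matrices of
logarithmic weight are enough, for a fixed field and any fixed gap to the
limit. Since $\Omega(n)$ matrices are necessary even if they are dense, this
determines the smallest size up to a polylogarithmic factor when the error
probability is a constant below $1/2$.

Our second contribution is a deterministic polynomial-time construction of
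size $n^{1+o(1)}$, for which we give up the logarithmic weight. In the
language of pseudorandomness, the two lists are linear lossless condensers
for a constant entropy rate, with seed lengths $\log_2n+O(\log\log n)$ and
$(1+o(1))\log_2n$.

Both results concern the collision-resistance part of~\cite{M}, which is all
that linear codes need. The two general codes of~\cite{M} also use a
function with the balanced-coloring property. We still take that function
from an ensemble with the hash property.

The closest earlier work is that of Cheraghchi~\cite{Ch}, who derived small
capacity-achieving ensembles for arbitrary additive noise from linear
lossless condensers. The smallest published size known to us comes from his
linear version of the condenser of Guruswami, Umans, and Vadhan~\cite{GUV}.
For entropy $k$ and output length about $(1+\alpha)k$, its seed length is
$(1+1/\alpha)\log_2(nk/\delta)+O(1)$. This gives about
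$(n^2/\delta)^{1+h/\e}$ matrices, with no guarantee of sparsity. Multiplicity
codes give a bound of the same form~\cite{KT}. Bauwens and Zimand~\cite{BZ}
study universal codes with shared randomness. Bogdanov and Guo~\cite{BG}
study sparse extractor families, and remark that such a family can be made
small by random sampling. We know of no way to obtain our result by
sampling. There are doubly exponentially many sources, whereas a short list
of matrices contains only polynomially many random symbols, so the usual
union bound is unavailable.

We cut a vector into tracks, delay the tracks by different amounts, and
apply a short code across them. Delays preserve the order inside each track,
so the positions at which a track is hard to predict do not depend on the
delays. Suitable delays keep these positions from lining up.

Several ingredients are borrowed. Order-preserving maps were used for
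dimension expanders by Dvir and Shpilka~\cite{DS} and Dvir and
Wigderson~\cite{DW}, and dimension expanders were used for linear somewhere
condensers by Li and Zhong~\cite{LZ}. Predicting along the rows of an array
while decoding its columns appears in~\cite{GNS}. We also use the halving
bound on prediction mistakes~\cite{Li}, conditioning on random
coordinates~\cite{Mo}, blockwise extraction~\cite{NZ}, repeated
extraction~\cite{WZ} followed by lossless condensing~\cite{CRVW}, the zig-zag
product~\cite{RVW}, and Dvir's proof of the finite field Kakeya
bound~\cite{Dv}.

Section~\ref{sec:problem} describes the problem and states the theorems.
Section~\ref{sec:skew} introduces the matrices and the lemmas about them.
Sections~\ref{sec:channel} and~\ref{sec:lossy} apply the results to channel
coding and lossy source coding. The proofs are collected in
Section~\ref{sec:proof}, apart from that of a sampling lemma, which is in
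the Appendix.

\section{Formal Description of the Problem and Bounds on the Size of an
Ensemble}
\label{sec:problem}

Let $\F\equiv\mathrm{GF}(q)$. From here on, $\log$ has base $q$ and $\lg$ has
base $2$. The distribution of a random variable $U$ is written $\mu_U$. For
$U$ with a finite range and arbitrary $V$, we put
\[
 \iota(U)\equiv-\log\mu_U(U),\qquad
 \iota(U|V)\equiv-\log\mu_{U|V}(U|V).
\]
A general source $(\XX,\YY)$ is any sequence of pairs $(X^n,Y^n)$ with
$X^n\in\F^n$. Its spectral entropy rates are
\begin{align*}
 \oH(\XX|\YY)&\equiv\inf\{\theta:P(\iota(X^n|Y^n)>\theta n)\to0\},\\
 \uH(\XX|\YY)&\equiv\sup\{\theta:P(\iota(X^n|Y^n)<\theta n)\to0\},
\end{align*}
and $\oH(\XX)$, $\uH(\XX)$ are defined with $Y^n$ constant. We usually omit
the superscript $n$.

For a function $A$ on $\F^n$, let $\C_A(\cc)\equiv\{\xx:A\xx=\cc\}$ and
\[
 \xx_A(\cc|\yy)\equiv\arg\max_{\xx\in\C_A(\cc)}\mu_{X|Y}(\xx|\yy),\qquad
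 \Error(A)\equiv P\bigl(\xx_A(AX|Y)\neq X\bigr).
\]
No decoder that sees $(AX,Y)$ has a smaller error probability.

The {\em weight} of a matrix is the largest number of nonzero entries in a
row or a column. A {\em list} may contain repetitions. We write $\sfA$ for a
uniformly chosen member of a list, independent of $(X,Y)$. Quantities such
as $\iota(X|\sfA X)$ are computed with the matrix held fixed.

\begin{df}
A list of matrices over $\F$ with $n$ columns is {\em $(h,\delta)$-decodable}
if every pair $(X,Y)$ with $X\in\F^n$ satisfies
\begin{equation}
 E_{\sfA}[\Error(\sfA)]\le P\bigl(\iota(X|Y)>hn\bigr)+\delta.
 \label{eq:dec}
\end{equation}
\end{df}

\begin{rem}
Let $Y$ be constant and let $X$ be uniform on a set $\T$ with
$|\T|\le q^{hn}$. Then (\ref{eq:dec}) reads
$E|\sfA\T|\ge(1-\delta)|\T|$, which is the defining property of a lossless
condenser.
\end{rem}

\subsection{Upper Bounds}

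The next two theorems are proved in Section~\ref{sec:proof-main}.

\begin{thm}
\label{thm:main}
Let $0<h<1$ and $\e>0$. There is a constant $C=C(q,\e)$ such that, for all
sufficiently large $n$ and all $\delta\in[1/n,1/2]$, there is an
$(h,\delta)$-decodable list of at most
\[
 n\left(\frac{\lg n}{\delta}\right)^{C}
\]
matrices, each with at most $(h+\e)n$ rows and weight at most $C\lg n$.
\end{thm}

\begin{thm}
\label{thm:explicit}
Let $0<h<1$ and $\e>0$ be rational, and let
$\delta_n\equiv2^{-(\lg n)^{1/3}}$. There are a constant $C=C(q,\e)$ and a
deterministic algorithm that, for all sufficiently large $n$, outputs in time
polynomial in $n$ an $(h,\delta_n)$-decodable list of at most
$n2^{C(\lg n)^{2/3}}$ matrices, each with at most $(h+\e)n$ rows.
\end{thm}

\subsection{Lower Bounds}

We recall the hash property from~\cite{M}. Let $\A$ be a set of functions on
$\F^n$ with a probability distribution $p$, and let $\im\A$ be the union of
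their images. The {\em rate} of $\A$ is $\frac1n\log|\im\A|$. The condition
is that, for every $\xx$,
\begin{equation}
 \sum_{\substack{\xx'\neq\xx:\\ p(A\xx=A\xx')>\alpha/|\im\A|}}
 p(A\xx=A\xx')\le\beta.
 \label{eq:hash}
\end{equation}
A sequence of such ensembles has the {\em hash property} if $\alpha\to1$ and
$\beta\to0$ as $n\to\infty$.

The following bounds are elementary, and the spanning argument behind the
first is standard. They are proved in Section~\ref{sec:proof-lower}.

\begin{thm}
\label{thm:lower}
(a) Let $0<\delta<1/2$, and let $\cL$ be a list of matrices with $n$ columns
and rank less than $n$. Suppose that, for every $X$ with $\iota(X)\le hn$
surely and with $Y$ constant, at least one $A\in\cL$ has
$\Error(A)\le\delta$. Then
\[
 |\cL|\ge\frac{hn-\log(1/\delta)-1}{4\delta}.
\]
(b) If $\A$ has rate $r$ and satisfies (\ref{eq:hash}), then
$\alpha|\A|\ge q^{rn}$ or $\beta|\A|\ge q^{(1-r)n}-1$.
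\end{thm}

Thus, when $h+\e<1$, Theorem~\ref{thm:main} is optimal up to a factor
polynomial in $\lg n$ and $1/\delta$. By (b), an ensemble of this size with
rate in $(0,1)$ cannot have the hash property.

\section{Ensembles of Skewed Matrices}
\label{sec:skew}

\subsection{Formal Definition and Basic Properties}

Let $\I$ be a finite subset of $\ZZ^d$, where $\ZZ^d$ has the lexicographic
order. Except in Lemma~\ref{lem:kakeya}, we take $d=1$ and
$\I=\{0,\dots,m-1\}$. Let $t$ and $w$ be integers with $t|\I|w\ge n$. We pad
$\xx\in\F^n$ with zeros and cut it into {\em cells}
\[
 x_{a,i}\in\F^w\qquad(1\le a\le t,\ i\in\I).
\]
The cells with first index $a$ form {\em track} $a$. For a vector
$\bs=(s_1,\dots,s_t)$ of delays in $\ZZ^d$, the {\em group} at {\em step}
$p\in\ZZ^d$ is
\[
 g_p\equiv(x_{1,p+s_1},\dots,x_{t,p+s_t})\in\F^{tw},
\]
where an entry is zero if $p+s_a\notin\I$. Each cell lies in exactly one
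group.

\begin{df}
For a matrix $M$ with $tw$ columns, the {\em skewed matrix} $A(M,\bs)$ maps
$\xx$ to $(Mg_p)_p$, where $p$ runs over the steps whose groups contain a
cell.
\end{df}

The weight of $A(M,\bs)$ is at most that of $M$. When $d=1$ and all $s_a$
lie in $\I$, the relevant steps satisfy $-m<p<m$.

Now let $w=1$. A {\em predictor} assigns to each cell a guess that is a
function of the earlier cells of the same track. Let $\cE(\xx)$ be the set
of cells that are guessed wrongly. This set does not depend on $\bs$. We say
that $M$ {\em corrects $b$ errors} if it is injective on the vectors of
Hamming weight at most $b$. A step is then called {\em heavy} if its group
contains more than $b$ cells of $\cE(\xx)$. The next lemma is proved in
Section~\ref{sec:proof-decode}.

\begin{lem}
\label{lem:decode}
Fix a predictor, $\bs$, and a matrix $M$ that corrects $b$ errors. Then $\xx$
is determined by $A(M,\bs)\xx$, the set of heavy steps, and the groups at the
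heavy steps.
\end{lem}

We use the Gilbert--Varshamov bound in the following form. For every
$\sigma\in(0,1)$ there is $\theta=\theta(q,\sigma)\in(0,1)$ such that, for
every $t$, some $\lceil\sigma t\rceil\times t$ matrix $M_{\sigma,t}$ corrects
$\lfloor\theta t\rfloor$ errors. A greedy search finds it in time $q^{O(t)}$.

The following lemma supplies short lists of delays. It is proved in the
Appendix.

\begin{lem}
\label{lem:sampler}
There is an absolute constant $C_0$ with the following property. For $m\ge2$
and $t\ge1$, there is a list $\cS(m,t)$ of at most $C_0^t(\lg m)^2$ vectors
in $\{0,\dots,m-1\}^t$ such that, for all $f_1,\dots,f_t:\ZZ_m\to[0,1]$ and
$\gamma>0$,
\[
 P\left(\left|\sum_{a=1}^t
 \Bigl[f_a(p+s_a)-\frac1m\sum_{i\in\ZZ_m}f_a(i)\Bigr]\right|
 \ge\gamma t\right)\le2\exp(-\gamma^2t/C_0).
\]
Here $\bs\in\cS(m,t)$ and $p\in\ZZ_m$ are uniform and independent, and
addition is modulo $m$. The list can be computed in time polynomial in $m$
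and $2^t$.
\end{lem}

\subsection{Three Stages of the Construction}

We stack matrices from three lists. The first stage uses almost all the rows
and lowers the self-information from $hn$ to $\eta n$ for a small constant
$\eta$. The second lowers it to $n/K$, where $K$ is of order $\lg n$ in
Theorem~\ref{thm:main}. The third identifies $X$, and only this stage needs a
list of nearly linear size.

In the lemmas below, $n$ is sufficiently large, $\delta\in[n^{-2},1/2]$, and
the inequalities hold for every random variable $X\in\F^n$. The lists, the
constants, and the threshold on $n$ do not depend on $X$. The proofs are in
Sections~\ref{sec:proof-fresh}--\ref{sec:proof-kakeya}.

The first stage repeats the following lemma a constant number of times.

\begin{lem}
\label{lem:fresh}
For $\eta\in(0,1/2]$ there are $\kappa>0$ and $C$, depending only on $q$ and
$\eta$, with the following property. There is a list of at most
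$\delta^{-C}(\lg n)^2$ matrices of weight at most $C\lg n$, all with the same
number $l\in[\kappa n,\eta n]$ of rows, such that
\[
 P\bigl(\iota(X)\ge\eta n,\ \iota(\sfA X)<(1-\eta)l\bigr)\le\delta.
\]
The list can be computed in time polynomial in $n$.
\end{lem}

\begin{lem}
\label{lem:reduce}
For $\e\in(0,1)$ there are $\eta_0>0$ and $C$, depending only on $q$ and
$\e$, with the following property. For every $K\in[\lg n,\sqrt n]$ there is a
list of at most $(K/\delta)^C$ matrices, with at most $\e n$ rows and weight
at most $C\lg n$, such that
\[
 P\bigl(\iota(X)\le\eta_0n,\ \iota(X|\sfA X)>n/K\bigr)\le\delta.
\]
The list can be computed in time polynomial in $n$.
\end{lem}

\begin{lem}
\label{lem:finish}
For $\e\in(0,1)$ there is $C=C(q,\e)$ with the following property. There are
$K\in[\lg n,C\lg n]$ and a list of at most $n/\delta$ matrices, with at most
$\e n$ rows and weight at most $C\lg n$, such that suitable decoders
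$\psi_A$, which may depend on $\mu_X$, satisfy
\begin{equation}
 P\bigl(\iota(X)\le n/K,\ \psi_{\sfA}(\sfA X)\neq X\bigr)\le\delta.
 \label{eq:finish}
\end{equation}
\end{lem}

The delays in Lemma~\ref{lem:finish} are the only part of
Theorem~\ref{thm:main} that is chosen by the probabilistic method. The next
lemma avoids this at the price of a larger $K$.

\begin{lem}
\label{lem:kakeya}
A list of at most $n$ matrices with $o(n)$ rows can be computed in time
polynomial in $n$ such that (\ref{eq:finish}) holds with
$\delta=8^{-(\lg n)^{1/3}}$ and some $K$ satisfying
$\lg n\le K\le2^{O((\lg n)^{2/3})}$.
\end{lem}

\section{Construction of Channel Code}
\label{sec:channel}

Fix $h$ and $\e$ with $h+\e<1$. Let $\cL_n$ be the list of
Theorem~\ref{thm:main} with $\delta=1/\lg n$. It has $n(\lg n)^{O(1)}$
members and does not depend on the channel. The list of
Theorem~\ref{thm:explicit} could be used equally well.

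Let $\XX$ be an input to a general channel and let $\YY$ be the output. The
code of~\cite[Section IV]{M} is specified by functions $A$, $B$ and a vector
$\cc$. To send a uniform message $\mm\in\im\B$, the encoder draws $\xx$ from
$\mu_X$ conditioned on $A\xx=\cc$ and $B\xx=\mm$. It fails if this condition
has probability zero. The decoder outputs $B\xx_A(\cc|\yy)$. The following
corollary is proved in Section~\ref{sec:proof-cor}.

\begin{cor}
\label{cor:channel}
Assume that $\oH(\XX|\YY)<h$.

(a) If $X^n$ is uniform on $\F^n$, there are $A\in\cL_n$ and $\cc$ such that
the code $\C_A(\cc)$ has rate at least $1-h-\e$ and its average error
probability under maximum-likelihood decoding tends to zero.

(b) For an arbitrary input, let $\B$ have the hash property and rate $R$,
where $h+\e+R<\uH(\XX)$. Then there are $A\in\cL_n$, $B\in\B$, and $\cc$ such
that the error probability of the above code tends to zero.
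\end{cor}

\begin{rem}
Suppose that $Y^n=X^n+Z^n$, where the noise is independent of the input. For
a uniform input we have $\iota(X^n|Y^n)=\iota(Z^n)$. Every coset of $\ker A$
has the same maximum-likelihood error probability, namely $\Error(A)$ for the
source $Z^n$ without side information. Hence (a) holds with $\cc=0$ for every
noise with $\oH(\boldsymbol{Z})<h$, and Theorem~\ref{thm:lower}(a) bounds
from below the number of linear codes that can serve all such noises.
\end{rem}

\section{Construction of Lossy Source Code}
\label{sec:lossy}

Let $\YY$ be a general source, let $\XX$ be the output of a test channel, and
let $d_n$ be a distortion function. In the code of~\cite[Section V]{M}, the
encoder draws $\xx$ from $\mu_{X|Y}(\cdot|\yy)$ conditioned on $A\xx=\cc$ and
sends $\mm=B\xx$. The decoder outputs a member of $\C_A(\cc)\cap\C_B(\mm)$
that maximizes $\mu_X$. Here it is $B$ that comes from our list. The proof is
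in Section~\ref{sec:proof-cor}.

\begin{cor}
\label{cor:lossy}
Let $\A$ have the hash property and rate $r$, where $r<\uH(\XX|\YY)$ and
$r+h>\oH(\XX)$. For every $D$ there are $A\in\A$, $B\in\cL_n$, and $\cc$ such
that the code has rate at most $h+\e$, and the probability that encoding
fails or the distortion exceeds $D$ is at most $P(d_n(X^n,Y^n)>D)+o(1)$.
\end{cor}

\section{Proofs of Theorems}
\label{sec:proof}

We use Azuma's inequality in the following form. A sum of at most $k$
martingale differences, each bounded by $1$ in absolute value, exceeds
$\gamma k$ with probability at most $\exp(-\gamma^2k/2)$.

When $1/\sigma$ is an integer, a {\em $\sigma$-random set}
$\J\subset\{1,\dots,t\}$ contains each element independently with probability
$\sigma$. It is a uniform choice from a list of length $\sigma^{-t}$.
Whenever we fix a value $\xx$ of $X$, it lies in the support of $\mu_X$.

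\subsection{Proof of Lemma~\ref{lem:decode}}
\label{sec:proof-decode}

We recover the groups in increasing order of $p$. The groups at heavy steps
are given. At any other step $p$, the cells $(a,i)$ with $i<p+s_a$ belong to
earlier groups and are already known. We can therefore evaluate the guess for
every cell of $g_p$. These guesses, with zeros where $p+s_a\notin\I$, form a
vector $\hat g_p$. The difference $g_p-\hat g_p$ has Hamming weight at most
$b$, so it is determined by $Mg_p-M\hat g_p$. \qed

\subsection{Proof of Lemma~\ref{lem:fresh}}
\label{sec:proof-fresh}

Fix $\sigma\le\eta/32$ with $1/\sigma$ an integer, and an integer $v\ge1$
with $q^v\ge8\sigma^{-3}$. With a constant $C_1\ge4\sigma^{-2}$ to be chosen
below, put
\[
 w\equiv\frac v\sigma,\quad
 t\equiv\lceil C_1\lg(1/\delta)\rceil,\quad
 m\equiv\Bigl\lceil\frac n{tw}\Bigr\rceil,\quad
 m'\equiv\lfloor\sigma m\rfloor,\quad
 u\equiv\Bigl\lfloor\frac{\sigma^2t}4\Bigr\rfloor.
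\]
For large $n$ we have $tmw\le2n$, $m'\ge\sigma m/2$, $m'=\Omega(n/\lg n)$,
and $u\ge\sigma^2t/8$.

Choose independently a $\sigma$-random set $\J$, a vector $\bs\in\cS(m,t)$,
and a uniform $u\times tw$ Toeplitz matrix $M$. For each $g\neq0$, the vector
$Mg$ is uniform on $\F^u$. In this proof, $g_p$ denotes the group at step $p$
with the tracks outside $\J$ replaced by zeros, and $G_p$ is the
corresponding random variable. A cell is {\em used} if it belongs to a track
in $\J$ and to a step $0\le p<m'$. Define
\[
 A\xx\equiv(Mg_p)_{0\le p<m'}.
\]
The number of rows is $l=um'$, which lies between $\sigma^3n/(16w)$ and
$\eta n$. We take $\kappa\equiv\sigma^3/(16w)$. The weight is at most $tw$,
and the list has at most $\sigma^{-t}C_0^t(\lg m)^2q^{u+tw}$ members. These
bounds, and the running time, are as claimed.

Call an event {\em rare} if its probability is at most
$C_22^{-t/C_2}+o(n^{-2})$, uniformly in $X$, where $C_2$ depends only on $q$
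and $\eta$. If $C_1$ is large enough, then a union of a fixed number of rare
events has probability at most $\delta$. We show that, outside such a union,
$\iota(X)\ge\eta n$ implies $\iota(AX)\ge(1-\eta)l$.

The {\em context} of a cell $(a,i)$ consists of the earlier cells of track
$a$, all tracks $a'<a$, and all tracks $a'>a$ that belong to $\J$. Let
$\iota_{a,i}$ be the self-information of the cell given its context, and call
the cell {\em rich} if $\iota_{a,i}\ge2v$. Put
\[
 \R_a\equiv\{i\ge m':(a,i)\text{ is rich}\},\qquad
 \rho_a\equiv|\R_a|/m.
\]
The set $\R_a$ depends only on $\xx$ and $\J\cap\{a+1,\dots,t\}$.

{\em Step 1: Many cells are rich.}
The event $|\J|>2\sigma t$ is rare. Fix $\J$ with $|\J|\le2\sigma t$, and
count the vectors $\xx$ in the support that have fewer than $3\sigma tm$ rich
cells. Specify first the tracks in $\J$ and the set of rich cells. Then
specify the other cells track by track, in increasing order. The context of
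each cell is known when we reach it. A rich cell has at most $q^w$ possible
values, and any other cell has at most $q^{2v}$. The count is thus at most
\[
 q^{2\sigma tmw}\,2^{tm}\,q^{3\sigma tmw}\,q^{2vtm}
 \le q^{8\sigma tmw}\le q^{\eta n/2}.
\]
The probability that $X$ is one of these vectors and $\iota(X)\ge\eta n$ is
at most $q^{-\eta n/2}$. At most $\sigma tm$ cells have $i<m'$, so we may
assume that $\sum_a\rho_a\ge2\sigma t$.

{\em Step 2: Many rich cells lie in the selected tracks.}
Fix $\xx$. Taken in the order $a=t,\dots,1$, the variables
$(\sigma-1_{\J}(a))\rho_a$ are martingale differences. It is rare for their
sum to exceed $\sigma^2t$. We may therefore assume that
\begin{equation}
 \sum_{a\in\J}\rho_a\ge\sigma^2t.
 \label{eq:selected}
\end{equation}

{\em Step 3: Most groups contain many rich cells.}
Fix $\xx$ and $\J$ satisfying (\ref{eq:selected}). Apply
Lemma~\ref{lem:sampler} with $\gamma=\sigma^2/2$, with $f_a=1_{\R_a}$ for
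$a\in\J$, and with $f_a=0$ otherwise. The expected number of $p\in\ZZ_m$ with
$\sum_af_a(p+s_a)<\sigma^2t/2$ is at most $2m\exp(-\sigma^4t/(4C_0))$. By
Markov's inequality, it is rare for this number to exceed $\sigma m'$.

If $0\le p<m'$ and $p+s_a\ge m$, then the residue of $p+s_a$ is less than
$p$ and so is not in $\R_a$. Hence, for $0\le p<m'$, every nonzero term
$f_a(p+s_a)$ comes from a used cell of $g_p$. We may thus assume that at least
$(1-\sigma)m'$ steps contain at least $\sigma^2t/2$ rich used cells.

{\em Step 4: Most groups have large self-information.}
Fix $\J$ and $\bs$. For a used cell $(a,i)$ at step $p$, let $\iota'_{a,i}$
be its self-information given $G_0,\dots,G_{p-1}$ and the entries of $G_p$ in
tracks $a'<a$. These quantities are nonnegative, and their sum over the used
cells of the step is $\iota(G_p|G_0,\dots,G_{p-1})$. Call the cell
{\em spoiled} if $\iota'_{a,i}<\iota_{a,i}-v$.

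The conditioning in $\iota'_{a,i}$ is a function of the context of $(a,i)$.
For a given context, let $\nu$ and $\nu'$ be the conditional distributions
that define $\iota_{a,i}$ and $\iota'_{a,i}$. The cell is spoiled with
conditional probability
\[
 \sum_{\xi:\,\nu(\xi)<q^{-v}\nu'(\xi)}\nu(\xi)\le q^{-v}.
\]
The contexts increase along a track, and whether a cell is spoiled is
determined by the next context. By Azuma's inequality, a given track has more
than $2q^{-v}m'$ spoiled cells with probability at most $\exp(-q^{-2v}m'/2)$.
Outside a rare event there are thus at most $2q^{-v}tm'$ spoiled cells in
total. Then at most $8q^{-v}\sigma^{-2}m'\le\sigma m'$ steps contain more
than $\sigma^2t/4$ of them.

A rich cell that is not spoiled has $\iota'_{a,i}\ge v\ge1$. Together with
Step 3, this shows that at least $(1-2\sigma)m'$ steps satisfy
\begin{equation}
 \iota(G_p|G_0,\dots,G_{p-1})\ge\sigma^2t/4\ge u.
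 \label{eq:group}
\end{equation}

{\em Step 5: The matrix $M$ preserves this information.}
Fix $\xx$, $\J$, and $\bs$. For each $M$, put
\[
 \phi_p\equiv P(MG_p=Mg_p\mid G_0=g_0,\dots,G_{p-1}=g_{p-1})\le1.
\]
At a step satisfying (\ref{eq:group}), the value $g_p$ has conditional
probability at most $q^{-u}$, and every other value collides with it for a
fraction $q^{-u}$ of the matrices $M$. So $E_M[\phi_p]\le2q^{-u}$, and
$\phi_p>q^{-(1-\sigma)u}$ has probability at most $2q^{-\sigma u}$. By
Markov's inequality, it is rare for this to happen at more than $\sigma m'$
of these steps. We may therefore assume that
\begin{equation}
 -\sum_{p}\log\phi_p\ge(1-3\sigma)(1-\sigma)um'\ge(1-4\sigma)l.
 \label{eq:phi}
\end{equation}

{\em Step 6: Conclusion.}
Fix $\J$, $\bs$, $M$, and a vector $\zz=(z_p)_p$. Draw $g_0,g_1,\dots$ in
turn, each from its conditional distribution given the previous ones,
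restricted to $Mg_p=z_p$ and normalized. Abort if the restriction has
probability zero. This procedure produces a sequence $(g_p)_p$ in the support
that is compatible with $\zz$ with probability
$P(G_p=g_p\text{ for all }p)/\prod_p\phi_p$. These numbers therefore sum to
at most $1$ for each $\zz$, and
\[
 E_X\left[\frac{\mu_{AX}(AX)}{\prod_p\phi_p}\right]
 \le\sum_{\zz}\mu_{AX}(\zz)=1.
\]
By Markov's inequality, $\iota(AX)\ge-\sum_p\log\phi_p-\sigma l$ except with
probability $q^{-\sigma l}$. With (\ref{eq:phi}), we obtain
$\iota(AX)\ge(1-5\sigma)l\ge(1-\eta)l$. \qed

\subsection{Proof of Lemma~\ref{lem:reduce}}

Fix $\sigma\le\e/12$ with $1/\sigma$ an integer, and let
$\theta=\theta(q,\sigma)$. With a sufficiently large constant $C_1$, put
\[
 \eta_0\equiv\frac{\sigma\theta}{4\lg q},\qquad
 t\equiv\lceil C_1\lg(K/\delta)\rceil,\qquad
 m\equiv\lceil n/t\rceil,\qquad w\equiv1.
\]
Choose independently a $\sigma$-random set $\J$ and $\bs\in\cS(m,t)$. The
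matrix $A$ outputs $A(M_{\sigma,t},\bs)\xx$. If $|\J|\le2\sigma t$, it also
outputs all cells of the tracks in $\J$. The opposite case has probability at
most $\exp(-\sigma^2t/2)$, and we count it as a failure.

There are at most $2m\lceil\sigma t\rceil+2\sigma tm\le12\sigma n\le\e n$
rows. The weight is at most $t+1$, and the list has at most
$\sigma^{-t}C_0^t(\lg m)^2$ members. Since $K\ge\lg n$, these bounds and the
running time are as claimed.

Guess the cell $(a,i)$ to be its most probable value given the earlier cells
of track $a$ and the tracks $a'<a$ that belong to $\J$. Ties are broken by a
fixed rule. Once the tracks in $\J$ are known, this is a predictor in the
sense of Section~\ref{sec:skew}. Let $\rho_a$ be the fraction of the cells of
track $a$ that are guessed wrongly.

Fix $\xx$ with $\mu_X(\xx)\ge q^{-\eta_0n}$. A wrongly guessed cell has
conditional probability at most $1/2$. The product of the conditional
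probabilities over the cells of the tracks in $\J$ is the probability of
those tracks, which is at least $\mu_X(\xx)$. Hence
$m\sum_{a\in\J}\rho_a\le\eta_0n\lg q$, and so
\[
 \sum_{a\in\J}\rho_a\le\sigma\theta t/4.
\]
Now $\rho_a$ depends on $\J$ only through $\J\cap\{1,\dots,a-1\}$. The
variables $(\sigma-1_{\J}(a))\rho_a$ are therefore martingale differences.
Except with probability $\exp(-\sigma^2\theta^2t/32)$, their sum is at most
$\sigma\theta t/4$, and then
\begin{equation}
 \sum_{a=1}^t\rho_a\le\theta t/2.
 \label{eq:few}
\end{equation}

Fix $\J$ satisfying (\ref{eq:few}). Apply Lemma~\ref{lem:sampler} with
$\gamma=\theta/2$, where $f_a$ is the indicator of the wrongly guessed
positions of track $a$. A heavy step $p$ has $\sum_af_a(p+s_a)\ge\theta t$,
and each residue modulo $m$ corresponds to at most two steps. The expected
number of heavy steps is thus at most $4m\exp(-\theta^2t/(4C_0))$. Except
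with probability $2K^3\exp(-\theta^2t/(4C_0))$, there are at most $2m/K^3$
heavy steps.

Fix $\J$, $\bs$, and a value $\zz$ of $AX$. This fixes the predictor. Let
$\T(\zz)$ be the set of $\xx\in\C_A(\zz)$ with at most $2m/K^3$ heavy steps.
By Lemma~\ref{lem:decode}, for large $n$,
\[
 \log|\T(\zz)|\le\frac{2m}{K^3}\log(2mq^t)
 \le\frac{4n+2n\lg(2n)}{K^3}\le\frac n{2K}.
\]
It follows that
\[
 P\bigl(X\in\T(AX),\ \iota(X|AX)>n/K\bigr)\le q^{-n/(2K)}\le q^{-\sqrt n/2}.
\]
The four failure probabilities add up to at most $\delta$ when $C_1$ and $n$
are large enough. \qed

\subsection{Proof of Lemma~\ref{lem:finish}}
\label{sec:proof-finish}

Put $\sigma\equiv\e/8$, $\theta\equiv\theta(q,\sigma)$,
$\zeta\equiv16^{-1/\theta}$, and
\[
 t\equiv\lceil3\lg n\rceil,\quad m\equiv\lceil n/t\rceil,\quad w\equiv1,\quad
 K\equiv\frac{t\lg q}{\zeta},\quad L\equiv\lceil m/\delta\rceil.
\]
The list consists of the matrices $A(M_{\sigma,t},\bs^{(j)})$,
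$1\le j\le L$. They have at most $2m\lceil\sigma t\rceil\le\e n$ rows and
weight at most $t$, and $L\le n/\delta$.

We choose the $\bs^{(j)}$ independently and uniformly from
$\{0,\dots,m-1\}^t$. Call a set $\cE$ of cells {\em thin} if it has at most
$\zeta m$ cells in every track. Call $\bs$ {\em bad} for $\cE$ if some group
contains more than $\theta t$ cells of $\cE$.

Fix a thin set $\cE$ and a step $p$. The events $(a,p+s_a)\in\cE$ are
independent, and each has probability at most $\zeta$. More than $\theta t$
of them occur with probability at most $2^t\zeta^{\theta t}=8^{-t}$. So a
random $\bs$ is bad for $\cE$ with probability at most $2m8^{-t}\le4^{-t}$.
The probability that more than $m$ of the $L$ vectors are bad for $\cE$ is at
most
\[
 \binom L{m+1}4^{-t(m+1)}
 \le\left(\frac3{\delta}\,4^{-t}\right)^{m+1}\le2^{-t(m+1)},
\]
where we used $L\le(m+1)/\delta$ and $3/\delta\le2^t$. There are at most
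$2^{tm}$ thin sets. We can thus fix the vectors so that, for every thin set,
at most $m\le\delta L$ of them are bad.

Given $\mu_X$, guess each cell to be its most probable value given the
earlier cells of its track. Suppose that $\mu_X(\xx)\ge q^{-n/K}$. Each track
of $\xx$ then has probability at least $q^{-n/K}$, and each wrong guess
contributes a factor of at most $1/2$ to that probability. Hence
\begin{equation}
 \text{each track has at most $(n/K)\lg q$ cells of $\cE(\xx)$.}
 \label{eq:halving}
\end{equation}
Since $(n/K)\lg q\le\zeta m$, the set $\cE(\xx)$ is thin. For all but a
fraction $\delta$ of the list there is no heavy step, and the procedure of
Lemma~\ref{lem:decode} recovers $\xx$. \qed

\subsection{Proof of Lemma~\ref{lem:kakeya}}
\label{sec:proof-kakeya}

Put $d\equiv\lceil(\lg n)^{1/3}\rceil$, and let $t$ be the least prime with
$t^{d+1}\ge n$. By Bertrand's postulate, $t^{d+1}\le2^{d+1}n$. Put
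\[
 \I\equiv\{0,\dots,t-1\}^d,\quad w\equiv1,\quad
 b\equiv\lfloor t/8^d\rfloor,\quad
 K\equiv2t\,(8^d(d+1))^{d+1}\lg q.
\]
Then $K$ has the claimed order. We identify the cells with the points of
$\mathrm{GF}(t)^{d+1}$ by reducing both indices modulo $t$.

Let $k\equiv\lceil\log t\rceil$. Take a $2b\times t$ Vandermonde matrix on
distinct elements of $\mathrm{GF}(q^k)$, and expand its entries in a basis
over $\F$. The resulting matrix $M$ has $2bk$ rows and corrects $b$ errors.

For $j\in\mathrm{GF}(t)^d$, let $s_a^{(j)}\in\I$ represent $aj$. The list
consists of the $t^d\le n$ matrices $A(M,\bs^{(j)})$, and it can be computed
in polynomial time. There are fewer than $(2t)^d$ steps, so the number of
rows is at most
\[
 (2t)^d\cdot2bk\le 2k\,t^{d+1}4^{-d}\le4kn2^{-d}=o(n).
\]

Use the predictor of Section~\ref{sec:proof-finish}, and fix $\xx$ with
$\mu_X(\xx)\ge q^{-n/K}$. By (\ref{eq:halving}),
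\[
 |\cE(\xx)|\le\frac{tn\lg q}K<\frac n{(8^d(d+1))^{d+1}}
 \le\left(\frac{b+1}{d+1}\right)^{d+1}\le\binom{b+d+1}{d+1}.
\]
The last number counts the monomials of degree at most $b$ in $d+1$
variables. So some nonzero polynomial $Q$ over $\mathrm{GF}(t)$ of degree at
most $b$ vanishes on $\cE(\xx)$. Let $Q^*$ be its homogeneous part of highest
degree.

Suppose that step $p$ is heavy for $\bs^{(j)}$. The polynomial
$a\mapsto Q(a,p+aj)$ has degree at most $b$ and more than $b$ roots, so it is
the zero polynomial. Its coefficient of $a^{\deg Q}$ is $Q^*(1,j)$, which
must therefore vanish. But $Q^*(1,\cdot)$ is a nonzero polynomial of degree
at most $b$. By the Schwartz--Zippel lemma, it vanishes at a fraction at most
$b/t\le8^{-d}$ of the vectors $j$. For every other $j$,
Lemma~\ref{lem:decode} recovers $\xx$. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:explicit}}
\label{sec:proof-main}

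We may assume that $\e<1$. The lists will not depend on the source, so it
suffices to prove (\ref{eq:dec}) for each conditional distribution
$\mu_{X|Y}(\cdot|\yy)$ and then to average over $\yy$. We thus omit $Y$.

Take $\eta_0$ from Lemma~\ref{lem:reduce} with $\e/3$ in place of $\e$, and
fix a positive rational $\eta\le\min\{\eta_0,\e/9\}$. Take $\kappa$ from
Lemma~\ref{lem:fresh} and put $N_0\equiv\lceil2/\kappa\rceil$. Apply that
lemma with error $\delta/(3N_0)$, which is at least $n^{-2}$ for large $n$.
Draw
\[
 N\equiv\left\lceil\frac{hn}{(1-\eta)l}\right\rceil\le N_0
\]
independent members $\sfA_1,\dots,\sfA_N$ of its list. Together they have at
most $hn/(1-\eta)+l\le(h+3\eta)n\le(h+\e/3)n$ rows.

Put $Z_i\equiv\sfA_iX$ and $\Lambda_i\equiv\iota(X|Z_1,\dots,Z_i)$. Since
$Z_i$ is a function of $X$ once the matrices are fixed,
\[
 0\le\Lambda_i=\Lambda_{i-1}-\iota(Z_i|Z_1,\dots,Z_{i-1})\le\Lambda_{i-1}.
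\]
Apply Lemma~\ref{lem:fresh} to the conditional distribution of $X$ given the
first $i-1$ matrices and their outputs. Except with total probability
$\delta/3$, every $i$ satisfies $\Lambda_{i-1}<\eta n$ or
$\Lambda_i\le\Lambda_{i-1}-(1-\eta)l$. In that case $\iota(X)\le hn$ implies
$\Lambda_N\le\eta n$, because $N(1-\eta)l\ge hn$.

Next, take $K$ and the list from Lemma~\ref{lem:finish}, with parameters
$\e/3$ and $\delta/3$. Take the list from Lemma~\ref{lem:reduce} with the
same parameters and this $K$. Append an independent member of the latter
list, followed by an independent member of the former. We again apply each
lemma to the conditional distribution given everything that precedes it.
Except with probability $\delta/3$, the first of these two matrices lowers
the conditional self-information from at most $\eta n$ to at most $n/K$.
Except with a further probability $\delta/3$, the second then lets a decoder
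recover $X$. The decoder $\xx_A$ for the stacked matrix is at least as good,
and (\ref{eq:dec}) follows.

The stacked matrix has at most $(h+\e)n$ rows and weight $O(\lg n)$. The
number of choices is at most
\[
 \left[\Bigl(\frac{3N_0}\delta\Bigr)^{O(1)}(\lg n)^2\right]^{N_0}
 \Bigl(\frac{3K}\delta\Bigr)^{O(1)}\,\frac{3n}\delta
 \le n\Bigl(\frac{\lg n}\delta\Bigr)^{O(1)},
\]
where the constants depend only on $q$ and $\e$. This proves
Theorem~\ref{thm:main}.

For Theorem~\ref{thm:explicit}, take $\delta=\delta_n$ and replace
Lemma~\ref{lem:finish} by Lemma~\ref{lem:kakeya}. For large $n$, its error
$\delta_n^3$ is at most $\delta_n/3$, its matrices have at most $\e n/3$
rows, and $K\le\sqrt n$. All the lists can now be computed in polynomial
time, and the number of stacked matrices is at most
$n(K/\delta_n)^{O(1)}=n2^{O((\lg n)^{2/3})}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
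\label{sec:proof-lower}

(a) Put $G\equiv\lceil1/(2\delta)\rceil-1$, so that
$1/(4\delta)\le G<1/(2\delta)$, and put $k\equiv\lfloor hn-\log G\rfloor$.
The bound is trivial if $k\le0$. Otherwise it suffices to show that
$|\cL|>Gk$.

Suppose not, and split $\cL$ into $G$ classes of at most $k$ matrices. For
each class, take the subspace spanned by one nonzero kernel vector of each of
its matrices. Choose a class uniformly, and let $X$ be uniform on its
subspace. Every point of the support has probability at least
$q^{-k}/G\ge q^{-hn}$.

Let $A\in\cL$, and reveal the chosen class to the decoder. With probability
$1/G$ it is the class of $A$. In that case, given $AX$, the vector $X$ is
uniform on a set of at least two points. Hence
$\Error(A)\ge1/(2G)>\delta$ for every $A\in\cL$, which is a contradiction.

(b) Some $A_0\in\A$ has probability at least $1/|\A|$. Choose $\xx$ in a
largest fiber of $A_0$, which has at least $q^{(1-r)n}$ points. Every other
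point $\xx'$ of this fiber has $p(A\xx=A\xx')\ge1/|\A|$. If
$\alpha|\A|<q^{rn}$, all these points occur in the sum in (\ref{eq:hash}),
and so $\beta\ge(q^{(1-r)n}-1)/|\A|$. \qed

\subsection{Proof of Corollaries~\ref{cor:channel} and~\ref{cor:lossy}}
\label{sec:proof-cor}

These deductions follow the arguments of~\cite{M} and~\cite{MM16}. We use the
balanced-coloring lemma~\cite[Lemma 5]{M}. If $\B$ satisfies (\ref{eq:hash}),
$\mu$ is a probability distribution, and $\mu(\xx)\le\lambda$ on a set $\T$
of positive measure, the lemma states that
\[
 E_B\sum_{\mm\in\im\B}
 \left|\frac{\mu(\T\cap\C_B(\mm))}{\mu(\T)}-\frac1{|\im\B|}\right|
 \le\sqrt{\alpha-1+\frac{(\beta+1)|\im\B|\lambda}{\mu(\T)}}.
\]
Consequently,
\begin{equation}
 E_B\sum_{\mm}\left|\mu(\T\cap\C_B(\mm))-\frac{\mu(\T)}{|\im\B|}\right|
 \le\mu(\T)\sqrt{|\alpha-1|}+\sqrt{(\beta+1)|\im\B|\lambda\mu(\T)}.
 \label{eq:bcp}
\end{equation}

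We first prove Corollary~\ref{cor:channel}. By (\ref{eq:dec}), we can choose
$A\in\cL_n$ with $\Error(A)\to0$. For a uniform input, $\Error(A)$ is the
average over $\cc\in\im A$ of the maximum-likelihood error probability of
$\C_A(\cc)$. Each of these cosets has at least $q^{(1-h-\e)n}$ points. This
proves (a).

For (b), choose $\gamma>0$ with $h+\e+R+\gamma<\uH(\XX)$. Put
$\lambda\equiv q^{-n(h+\e+R+\gamma)}$ and
$\T\equiv\{\xx:\mu_X(\xx)\le\lambda\}$, so that $\mu_X(\T)\to1$. Apply
(\ref{eq:bcp}) to each set $\T\cap\C_A(\cc)$, and sum over the at most
$q^{n(h+\e)}$ values of $\cc$. By the Cauchy--Schwarz inequality, the sum is
at most $\sqrt{|\alpha-1|}+\sqrt{(\beta+1)q^{-\gamma n}}=o(1)$. So, for some
$B$, the pair $(AX,BX)$ is within total variation distance $o(1)$ of
$(AX,\mm)$, where $\mm$ is uniform and independent of $X$.

If the encoder is given $(\cc,\mm)=(AX,BX)$, its output has distribution
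$\mu_X$ and the error probability is at most $\Error(A)$. Replacing $BX$ by
the uniform message adds $o(1)$. Fixing the best $\cc$ proves (b).

We now prove Corollary~\ref{cor:lossy}. Choose $\gamma>0$ with
$r+\gamma<\uH(\XX|\YY)$. For each $\yy$, apply (\ref{eq:bcp}) to the ensemble
$\A$, the distribution $\mu_{X|Y}(\cdot|\yy)$, and the set on which this
distribution is at most $q^{-n(r+\gamma)}$. After averaging over $\yy$, we
obtain $A$ such that $(AX,Y)$ is within distance $\tau=o(1)$ of $(\cc,Y)$,
where $\cc$ is uniform on $\im\A$ and independent of $Y$.

The values of $AX$ that have probability greater than $2q^{-rn}$ have total
probability at most $2\tau$. Hence, with probability tending to one,
\[
 \iota(X|AX)=\iota(X)-\iota(AX)\le\iota(X)-rn+\log2\le hn.
\]
By (\ref{eq:dec}) with side information $AX$, some $B\in\cL_n$ lets the
decoder recover $X$ from $(AX,BX)$ with error probability $o(1)$.

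If the encoder is given $(\cc,\yy)=(AX,Y)$, its sample and $Y$ have the joint
distribution of $(X,Y)$. The failure probability is then at most
$P(d_n(X,Y)>D)+o(1)$. Replacing $AX$ by the independent uniform vector adds
at most $\tau$, and we fix the best $\cc$. \qed

\appendix

We prove Lemma~\ref{lem:sampler} by a zig-zag construction~\cite{RVW}, as was
done for monotone expanders in~\cite{DW}. We use three published results.

\begin{enumerate}
\item In time polynomial in $m$, one can compute a list
$\xi_1,\dots,\xi_k\in\ZZ_m$ with $k=O(\lg m)$ such that
$|k^{-1}\sum_i\omega^{\xi_i}|\le1/4$ for every $m$th root of unity
$\omega\neq1$. This is the derandomized Alon--Roichman theorem~\cite{WX}.

\item For every $k$ there is an explicit regular multigraph on $k^2$
vertices, of absolute constant degree $\Delta$, whose transition matrix $W$
satisfies $\|W-U\|\le1/8$. Here $U$ is the averaging matrix and $\|\cdot\|$
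is the spectral norm. A fixed power of the Margulis--Gabber--Galil graph has
this property~\cite[Section 8]{HLW}.

\item Let $V_1,V_2,\dots$ be a finite stationary Markov chain, not
necessarily reversible, with uniform stationary distribution. Suppose that
its transition matrix is within spectral norm $\lambda$ of the averaging
matrix. If the functions $F_a$ have mean zero and $|F_a|\le1$, then
\[
 P\left(\left|\sum_{a=1}^tF_a(V_a)\right|\ge\gamma t\right)
 \le2\exp\left(-\frac{(1-\lambda)\gamma^2t}{64e}\right)
\]
by~\cite[Theorem 1.1]{Rao}.
\end{enumerate}

Label the $k^2$ vertices of the graph so that each $\xi_i$ is used $k$ times,
and write $\xi(v)$ for the label of $v$. Consider the following chain on
pairs $(p,v)$ with $p\in\ZZ_m$. Move $v$ along a random edge, add the label
of the new vertex to $p$, and move $v$ along another random edge. The
transition matrix is
\[
 T=(I\otimes W)\,\Pi\,(I\otimes W),
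\]
where $\Pi$ is the matrix of the permutation $(p,v)\mapsto(p+\xi(v),v)$.
Since $T$ is doubly stochastic, the uniform distribution is stationary.

Replacing both copies of $W$ by $U$ changes $T$ by at most $1/4$ in norm. The
resulting matrix is $\Gamma\otimes U$, where $\Gamma$ is the circulant matrix
that adds a uniformly chosen $\xi_i$. By the first result, $\Gamma\otimes U$
is within $1/4$ of the averaging matrix. So the third result applies with
$\lambda=1/2$.

Start the chain at a uniform pair $(p,v)$. After $a$ moves, its first
coordinate is $p+s_a$, where $s_a$ depends only on $v$ and on the edge
choices, and not on $p$. Let $\cS(m,t)$ list the vectors $(s_1,\dots,s_t)$
for all $k^2\Delta^{2t}$ choices. Let $F_a$ be $f_a$ minus its mean, viewed as
a function of the first coordinate. The lemma follows for a sufficiently
large absolute constant $C_0$. \qed

\end{document}
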